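# A Near-Minimax Algorithm for Semi-Markov Decision Processes with Deadline-Censored Durations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite-horizon Semi-Markov Decision Process (SMDP), actions take a random time, and the deadline hides the outcome of any action still running when it arrives. Existing regret bounds for this problem either assume exponential durations or grow polynomially with the number of decisions per episode. We determine the minimax regret of time-homogeneous finite-horizon SMDPs with *arbitrary* unknown duration laws, up to logarithmic factors and a lower-order term. With $S$ states, $O$ temporally extended actions, $K$ episodes and values in $[0,1]$, a polynomial-time algorithm has regret $\tilde O(\sqrt{SOK}+S^4O^2)$, against a lower bound of $\Omega(\sqrt{SOK})$. The horizon enters only through logarithms. The algorithm plans *pessimistically* and explores through bonuses that are placed on the time axis by bisection. In continuous time, with deadline $T$ and bounded reward rates, we obtain the optimal leading term $\tilde O(T\sqrt{SOK})$ for general holding times.

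## 1 Introduction

Many tasks consist of activities of uncertain length that must be completed before a deadline. A courier choosing roads during a shift is a typical example. Travel times may be heavy-tailed or correlated with where the courier ends up, and a delivery pays only if it is on time. The standard model for such tasks is the finite-horizon SMDP, for which planning has long been understood (Mamer, 1986; Huang and Guo, 2011). The same model describes an agent that chooses among fixed *options* (Sutton et al., 1999).

Less is known about learning. Gao and Zhou (2025) obtain $\sqrt K$ regret for exponential durations. Their analysis uses memorylessness to repair truncated observations, and their upper and lower bounds match in $K$ only. Drappo et al. (2024) allow general integer durations. Their algorithm, Options-UCBVI, treats the pair (next state, arrival time) as the outcome of an option and runs backward induction on these pairs. For per-step rewards in $[0,1]$ and horizon $H$, they state a leading regret term $\tilde O(H\sqrt{SOKd})$, where $d$ is the average number of decisions per episode.

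This leaves a basic question open. *If the law of an option does not depend on when it starts, is learning with arbitrary durations any harder than learning with unit durations?* There are two reasons to suspect that it is. Each option now has about $SH$ transition parameters instead of $S$. Moreover, the data are *censored*: a run started with $t$ steps left says nothing about what would have happened after $t$ steps, and $t$ is determined by the agent's own earlier choices.

We show that it is not harder, up to logarithms and a lower-order term. We build on two ideas of Drappo et al. (2024). The first is backward induction on state-time pairs. The second is to couple two procedures in phases of doubling length, charging the error of one phase to the work of an earlier one. Here the two procedures are a planner and a search for the times at which each option should be tried.

**Original Contributions**

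- We give *Options-LCBVI*, a pessimistic planner with an external exploration bonus. Its estimation error is paid only along trajectories of the optimal policy (Section 3).
- We give the meta-algorithm *Deadline Sweeping* (DS), which chooses the bonus and has regret $\tilde O(\sqrt{SOK}+S^4O^2)$. Durations, next states and rewards may be arbitrarily dependent, and rewards may be lump sums (Section 4).
- We extend the bound to continuous-time SMDPs with general holding times. A standard construction shows that the leading term is optimal in both settings (Section 4).

Related works are discussed in Appendix A. Appendices B–D contain the proofs.

## 2 Problem Formulation

We write $[n]=\{1,\dots,n\}$, and $\tilde O$ hides logarithmic factors.

**Finite-Horizon Semi-MDPs** A time-homogeneous FH-SMDP has a set $\mathcal S$ of $S$ states, a set $\mathcal O$ of $O$ options, a horizon $H$ and a fixed initial distribution $p_1$. Playing $o$ in $s$ draws a fresh outcome $(\tau,s',\rho)$ from an unknown law $p(\cdot\mid s,o)$, where:

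- $\tau\in\{1,2,\dots\}\cup\{\infty\}$ is the duration;
- $s'\in\mathcal S$ is the next state;
- $\rho:[H]\to[0,1]$ is nondecreasing and satisfies $\rho(u)=\rho(\min\{u,\tau\})$. The value $\rho(u)$ is the reward accumulated in the first $u$ steps.

An episode starts in $s_1\sim p_1$ with $H$ steps left.

**Censoring** An agent that plays with $t$ steps left earns $\rho(t)$ and sees $\rho(1),\dots,\rho(t)$. If $\tau<t$, it also sees $(\tau,s')$ and makes its next decision at $(s',t-\tau)$. Otherwise the episode ends, which we represent by a move to a terminal point $\dagger$.

Let $\mathcal X=(\mathcal S\times[H])\cup\{\dagger\}$. For a *triple* $z=(s,o,t)$, let $r(z)=\mathbb E[\rho(t)]$, and let $P_z$ be the law of the next point of $\mathcal X$. We write $P_zf$ and $\mathrm{Var}_z(f)$ for the mean and variance of $f$ under $P_z$. A play with at least $u$ steps left determines the reward and next point that would have occurred with exactly $u$ steps left. We call this pair a *sample* of $(s,o,u)$.

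**Values** The optimal value function satisfies $V^*(\dagger)=0$ and
$$V^*(s,t)=\max_{o}\big[r(s,o,t)+P_{(s,o,t)}V^*\big].$$
We fix a deterministic policy $\mu^*$ attaining these maxima. A function $f:\mathcal X\to[0,\infty)$ is *monotone* if $f(\dagger)=0$ and $f(s,t)$ is nondecreasing in $t$. Induction on $t$ shows that $V^*$ is monotone.

**Assumption 2.1 (Normalization).** $V^*(s,H)\le1$ for every $s\in\mathcal S$.

Problems with per-step rewards in $[0,1]$ satisfy this after division by $H$.

**Regret** Let $J(\mu)$ be the expected return of a possibly history-dependent policy $\mu$, and let $J^*=J(\mu^*)$. An algorithm that plays $\mu_k$ in episode $k$ has
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(J^*-J(\mu_k)\big).$$

## 3 Options-LCBVI

The natural approach is to share samples across start times and plan optimistically. Under censoring this can fail, even with an exact confidence set.

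**Example 3.1.** The option *work* lasts one step, pays $1/(2H)$ and keeps the state unchanged. The option *gamble* lasts an unknown deterministic time $u$, pays $1/2$ on completion and leads to an absorbing state without reward. In truth $u=\infty$, so $J^*=1/2$.

Consider the agent that acts optimally for the most favorable $u$ consistent with its data. In episode $k<H$ this is $u=k$. The agent therefore gambles with exactly $k$ steps left, loses $k/(2H)$, and excludes only $u=k$. After $K=H-1$ episodes its regret is $K/4$.

Optimism extends the observed range by one step at a time. To avoid this, we separate estimation from exploration. For a confidence level $\delta\in(0,1)$, set
$$L=\ln\frac{16S^2OH^4K}{\delta},\qquad \ell=\lceil2L\rceil,\qquad B=120\,\ell,\qquad D=SO\ell,$$
$$\lambda_0=72000\,S^2BL^3,\qquad \lambda=\lambda_0+\sqrt{K/(SO)}.$$

The agent keeps an *internal clock*, which starts at $H$ and never exceeds the true remaining time. When the clock shows $t$, the agent may *play the triple* $(s,o,u)$ for any $u\in[t]$. It then runs $o$, updates its clock as if $u$ steps had been left, and records one sample of each $(s,o,u')$ with $u'\le u$. Once the internal episode ends, it acts arbitrarily and records nothing. Its true return is at least the return of the internal episode.

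Let $N_k(z)$ be the number of samples of $z$ recorded before episode $k$. Then $N_k(s,o,t)\le KH$, and this count is nondecreasing in $k$ and nonincreasing in $t$. Hats denote empirical quantities computed from these samples.

> **Algorithm 1: Options-LCBVI (episode $k$)**
>
> **Input:** the recorded samples and a bonus $b_k(z)\ge0$ for each triple.
>
> 1. Set $V_k(\dagger)=0$.
> 2. For $t=1,\dots,H$:
>    - For each $z=(s,o,t)$, set $Q_k(z)=0$ if $N_k(z)=0$. Otherwise set
>    $$Q_k(z)=\max\big\{0,\ \hat r(z)+\hat P_zV_k-\mathrm{pen}_k(z,V_k)\big\},$$
>    $$\mathrm{pen}_k(z,f)=21\sqrt{\frac{L^3\big(\widehat{\mathrm{Var}}_z(f)+\hat r(z)\big)}{N_k(z)}}+\frac{\lambda_0}{12N_k(z)}.$$
>    - For each $s$, set
>    $$V_k(s,t)=\min\Big\{B,\ \max_{o\in\mathcal O,\,u\in[t]}\big[Q_k(s,o,u)+B\,b_k(s,o,u)\big]\Big\}.$$
> 3. At each internal point $(s,t)$, play a fixed triple $(s,o,u)$ attaining the inner maximum.

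The recursion is well defined because durations are positive. The maximum over $u$ makes $V_k$ monotone, which lets us control its estimation error without a polynomial factor in $H$.

A *path* $\zeta=(z_1,\dots,z_h)$ is a sequence of triples with strictly decreasing times. We write $\zeta_{\le i}$ for its first $i$ triples, with $\zeta_{\le\infty}=\zeta$. Define
$$C_k(\zeta)=\sum_i\frac1{\max\{1,N_k(z_i)\}},\qquad b_k(\zeta)=\min\Big\{1,\sum_ib_k(z_i)\Big\}.$$
The *frontier* $\iota_k(\zeta)$ is the first $i$ with $\lambda_0C_k(\zeta_{\le i})\ge1$, or $\infty$ if there is none. Beyond the frontier, the data may be too scarce for the planner to see a bonus. We therefore set
$$\mathrm{gain}_k(\zeta)=b_k\big(\zeta_{\le\iota_k(\zeta)}\big),\qquad \mathrm{loss}_k(\zeta)=\min\{1,\lambda C_k(\zeta)\}.$$

Let $\zeta^k$ be the path played in episode $k$, and let $\mathbb E_k$ denote expectation given the earlier episodes. Let $\mathbb E^*$ average over an independent path $\zeta$ generated by $\mu^*$.

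**Lemma 3.2.** *Suppose each $b_k$ is determined before episode $k$. With probability at least $1-\delta/2$, for all $k\in[K]$,*
$$J^*-J(\mu_k)\le 8B\,\mathbb E_k\big[b_k(\zeta^k)\big]+\mathbb E^*\big[12\,\mathrm{loss}_k(\zeta)-B\,\mathrm{gain}_k(\zeta)\big]+\frac{252^2L^4}{\lambda}+\frac4K .$$

The counts along the agent's own path do not appear in this bound. Furthermore, the law of $\zeta$ is the same in every episode. The gain therefore needs to offset the loss only *in total over the episodes*, whereas optimism would require it to do so in each one.

## 4 Meta-Algorithm for Exploration under Censoring

We need bonuses that the agent rarely collects, but that offset the loss on every fixed path. We obtain them by bisection.

A *sweep* with block length $W$ and scale $\Lambda\ge1$ lasts $\ell$ blocks of $W$ episodes. It runs one search for each pair $(s,o)$ and each level $m\in\{1,2,4,\dots,2^{\ell-1}\}$, all in parallel. A search starts with $\underline t=0$ and $\overline t=H+1$. In each block in which $\overline t-\underline t\ge2$, it does the following.

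1. Set $\theta=\lfloor(\underline t+\overline t)/2\rfloor$.
2. In each episode $k$ of the block with $N_k(s,o,\theta)<m$, offer the bonus $2\Lambda/m$ on every triple $(s,o,t)$ with $t\ge\theta$.
3. At the end of the block, set $\underline t=\theta$ if $(s,o,\theta)$ has at least $m$ samples. Otherwise set $\overline t=\theta$.

The search is idle once $\overline t-\underline t=1$. Samples are never discarded. If the agent takes an offer often enough, all smaller times become well sampled. If it does not, all larger times have been offered for a whole block.

> **Algorithm 2: Deadline Sweeping (DS)**
>
> For phases $n=1,2,\dots$ of $K_n=D\ell\,2^n$ episodes each, until $K$ episodes have been played:
>
> 1. Run one *slow* sweep with $W=D2^n$ and $\Lambda=\lambda$.
> 2. During the same episodes, run $2D$ consecutive *fast* sweeps with $W=2^{n-1}$ and $\Lambda=2\lambda_0$.
> 3. In each episode $k$, let $b_k(z)$ be the sum of all current offers on $z$, and call Algorithm 1.

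The fast sweeps move the frontier forward. Once a path has no finite frontier, the slow sweep pays for its loss in the next phase.

**Theoretical Analysis** The two properties required by Lemma 3.2 hold deterministically.

**Lemma 4.1.** *In every run of Algorithm 2,*
$$\sum_{k=1}^Kb_k(\zeta^k)\le4SO\ell^3(\lambda+4D\lambda_0),\tag{1}$$
*and, for every path $\zeta$,*
$$\sum_{k=1}^K\mathrm{loss}_k(\zeta)\le6D\ell+10\ell\sum_{k=1}^K\mathrm{gain}_k(\zeta).\tag{2}$$

Together, the two lemmas give the main result.

**Theorem 4.2.** *In any time-homogeneous FH-SMDP satisfying Assumption 2.1, Algorithm 2 runs in time polynomial in $S,O,H,K,L$ and, with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le c\,\big(L^4\sqrt{SOK}+L^9S^4O^2\big),$$
*where $c$ is an absolute constant.*

For per-step rewards in $[0,1]$, the bound becomes $\tilde O(H\sqrt{SOK}+HS^4O^2)$. It removes the factor $\sqrt d$ from the leading term stated by Drappo et al. (2024), and it does not require known rewards. Their model also permits laws that change with the stage. In that larger class the factor cannot be removed in general, even with unit durations (Domingues et al., 2021).

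**Continuous Time** Now let the deadline be a real number $T>0$ and let $\tau\in[0,\infty]$. Let $\rho:[0,T]\to[0,R]$ be nondecreasing, with $\rho(u)=\rho(\min\{u,\tau\})$. The protocol is otherwise unchanged. Assume that the optimal value from every state is at most $R$, and that every policy makes at most $d$ decisions per episode in expectation. The agent knows $R$ and $d$. A subscript on $J$ indicates the deadline.

**Theorem 4.3.** *Let $\varepsilon\in(0,T)$ and $H=\lceil dKT/\varepsilon\rceil$. Run Algorithm 2 with rewards divided by $R$ and each duration replaced by $\lfloor\tau H/T\rfloor+1$. With probability at least $1-\delta$,*
$$\sum_{k=1}^K\big(J^*_{T-\varepsilon}-J_T(\mu_k)\big)\le(c+1)R\,\big(L^4\sqrt{SOK}+L^9S^4O^2\big).$$
*If rewards accrue at a rate in $[0,1]$, then $R=T$ and $\varepsilon=T/(2K)$ give*
$$\sum_{k=1}^K\big(J^*_{T}-J_T(\mu_k)\big)=\tilde O\big(T\sqrt{SOK}+TS^4O^2\big),$$
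*with only polylogarithmic dependence on $d$.*

The setting of Gao and Zhou (2025) has exponential holding times with rates at most some $q$, so one can take $d=1+qT$. Our bound is then polylogarithmic in $q$ and does not depend on the smallest rate.

**Proposition 4.4.** *Let $S\ge3$, $O\ge2$, $H\ge2$ and $K\ge SO$. Every algorithm has expected regret $\Omega(\sqrt{SOK})$ on some FH-SMDP with per-step rewards in $[0,1/H]$. In continuous time, for any $q\ge1/T$, every algorithm has expected regret $\Omega(T\sqrt{SOK})$ on some instance with reward rates in $[0,1]$ and exponential holding times of rate $q$.*

Hence, for $K\ge S^7O^3$, the minimax regret is $\tilde\Theta(\sqrt{SOK})$ in discrete time. It is $\tilde\Theta(T\sqrt{SOK})$ in continuous time with bounded reward rates and $d\ge2$.

## 5 Conclusions

Arbitrary durations and censoring at the deadline change the leading minimax regret of episodic learning by at most logarithmic factors. The algorithm achieves this by estimating pessimistically and requiring its bonuses to cover the error only on average over episodes.

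The result has three limitations. We do not claim that the additive term $S^4O^2$ or the logarithmic factors are optimal. The proof needs a fixed initial distribution. Finally, when real-valued durations are combined with lump-sum rewards, our benchmark has deadline $T-\varepsilon$, at a regret cost polylogarithmic in $T/\varepsilon$. We leave open whether this slack can be removed.

## A Related Works

Fruit and Lazaric (2017) study average-reward SMDPs, where no deadline censors the data. Drappo et al. (2023, 2024) give the finite-horizon bounds closest to ours. We use their planning representation and the idea of doubling phases, but none of their theorems. In continuous time, the closest work is Gao and Zhou (2025), who identify truncation at the deadline as a main difficulty. Guo et al. (2026) consider Poisson decision times with dynamics that vary smoothly in time, where the rate is $K^{2/3}$.

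Horizon-free bounds are known for stationary MDPs (Zhang et al., 2021; Zhou et al., 2026). The latter work also exploits monotonicity in the remaining time. With exponential holding times, a fine discretization is again a small stationary MDP, so these methods offer another route to that special case. With general durations, the age of the running option must be added to the state, which multiplies the number of state-action pairs by $H$.

Censoring defines a feedback graph on triples. The bound of Dann et al. (2020) scales with the largest acyclic subgraph, which here has $SOH$ vertices. Han et al. (2020) show, for bandits with one-sided feedback, that the order in which contexts arrive can change the achievable rate. Agarwal et al. (2024) and Hu and Ghuge (2026) study stochastic knapsack and related problems, where each item is probed at most once per round. The optimal rates of Hu and Ghuge assume that probed items are fully observed.

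Several of our tools have earlier sources. That pessimism requires coverage of only the comparator is a principle of offline RL (Jin et al., 2021; Rashidinejad et al., 2021). Bernstein corrections, the use of $V^*$ as a reference and the total-variance argument follow Azar et al. (2017). Variance-sensitive use of Bernstein bounds for distribution functions appears in Guo et al. (2021) and Hu and Ghuge (2026). Proposition 4.4 is the usual bandit construction (Auer et al., 2002), included for completeness.

## B Proof of Lemma 3.2

We condition on the episodes before $k$, suppose that the conclusions of Lemma D.1 hold for their samples, and drop the index $k$. Set
$$\Delta=V-V^*,\qquad\kappa=\frac1{32B},\qquad v(z)=\mathrm{Var}_z(V^*)+r(z),\qquad e(z)=63\sqrt{\frac{L^3v(z)}{N(z)}}+\frac{\lambda_0}{N(z)}.$$
Then $\Delta$ takes values in $[-1,B]$ and $\Delta(\dagger)=0$. Since $V$ is monotone with values in $[0,B]$, Lemma D.1 gives
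$$Q(z)\le r(z)+P_zV+\kappa\mathrm{Var}_z(\Delta)\quad\text{for all }z,\tag{3}$$
$$Q(z)\ge r(z)+P_zV-\kappa\mathrm{Var}_z(\Delta)-e(z)\quad\text{if }N(z)\ge1.\tag{4}$$

We absorb the variance terms with the functions $\phi_\pm(y)=y\pm2\kappa y^2$. Their slopes lie in $[1/2,2]$ on $[-2B,2B]$, and this interval contains every argument used below. Since $P_z\phi_\pm(\Delta)=\phi_\pm(P_z\Delta)\pm2\kappa\mathrm{Var}_z(\Delta)$, we have
$$\phi_+\big(P_z\Delta+\kappa\mathrm{Var}_z(\Delta)\big)\le P_z\phi_+(\Delta),\qquad \phi_-\big(P_z\Delta-\kappa\mathrm{Var}_z(\Delta)\big)\ge P_z\phi_-(\Delta).\tag{5}$$

### B.1 The agent's path

Let $x_i$ be the internal points and $z_i$ the played triples. Put $g_i=V^*(x_i)-r(z_i)-P_{z_i}V^*$. Monotonicity of $V^*$ gives $g_i\in[0,1]$, and telescoping gives $J^*-J(\mu)\le\mathbb E\sum_ig_i$.

By (3) and $V(x_i)\le Q(z_i)+Bb(z_i)$,
$$\Delta(x_i)+g_i\le P_{z_i}\Delta+\kappa\mathrm{Var}_{z_i}(\Delta)+Bb(z_i).$$
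The slope bounds and (5) then imply
$$\phi_+(\Delta(x_i))+g_i/2\le P_{z_i}\phi_+(\Delta)+2Bb(z_i).\tag{6}$$

Let $\nu$ be the first $i$ with $x_i=\dagger$ or $\sum_{j\le i}b(z_j)\ge1$. This is a bounded stopping time, because $z_i$ is a function of $x_i$. With $A=\{x_\nu\ne\dagger\}$,
$$\begin{aligned}\mathbb E\phi_+(\Delta(x_1))+\tfrac12\big(J^*-J(\mu)\big)&\overset{(a)}\le\mathbb E\Big[\phi_+(\Delta(x_1))+\tfrac12\sum_{i<\nu}g_i+\tfrac12\mathbf 1_A\Big]\\&\overset{(b)}\le\mathbb E\Big[2B\sum_{i<\nu}b(z_i)+\big(\phi_+(B)+\tfrac12\big)\mathbf 1_A\Big]\\&\overset{(c)}\le4B\,\mathbb E\,b(\zeta^k).\end{aligned}\tag{7}$$

(a) The conditional expectation of $\sum_{i\ge\nu}g_i$ is at most $V^*(x_\nu)\le\mathbf 1_A$.

(b) Sum (6) over $i<\nu$ and apply optional stopping.

(c) Both $\sum_{i<\nu}b(z_i)$ and $\mathbf 1_A$ are at most $b(\zeta^k)$, and $\phi_+(B)+1/2\le2B$.

### B.2 The optimal path

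Now let $x_i$ and $z_i$ be generated by $\mu^*$, and let $\iota$ be the frontier of this path $\zeta$. Let $\nu$ be the first $i$ with $x_i=\dagger$, $V(x_i)=B$ or $i=\iota$. This is again a bounded stopping time.

Whenever $x_i\ne\dagger$ and $V(x_i)<B$, we have $V(x_i)\ge Q(z_i)+Bb(z_i)$. In particular,
$$\Delta(x_i)-Bb(z_i)\ge-1.\tag{8}$$
For $i<\nu$ we also have $N(z_i)\ge1$, because $i<\iota$. Using (4) and $V^*(x_i)=r(z_i)+P_{z_i}V^*$,
$$\Delta(x_i)-Bb(z_i)\ge P_{z_i}\Delta-\kappa\mathrm{Var}_{z_i}(\Delta)-e(z_i).$$
The slope bounds and (5) give
$$\phi_-(\Delta(x_i))\ge P_{z_i}\phi_-(\Delta)+\tfrac B2b(z_i)-2e(z_i).\tag{9}$$

We claim that
$$\tfrac B2\sum_{i<\nu}b(z_i)+\phi_-(\Delta(x_\nu))\ge\tfrac B2\,\mathrm{gain}(\zeta)-2\cdot\mathbf 1\{\iota<\infty\}.$$
There are three cases.

- If $x_\nu=\dagger$, the sum covers the whole path and $\phi_-(0)=0$.
- If $V(x_\nu)=B$, then $\phi_-(\Delta(x_\nu))\ge\phi_-(B-1)\ge B/2$.
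- Otherwise $\nu=\iota$. Then (8) gives $\phi_-(\Delta(x_\nu))\ge\frac B2b(z_\nu)+\phi_-(-1)\ge\frac B2b(z_\nu)-2$.

Summing (9) over $i<\nu$ and using the claim, we obtain
$$\mathbb E\phi_-(\Delta(x_1))\ge\mathbb E^*\Big[\tfrac B2\,\mathrm{gain}(\zeta)-2\sum_{i<\iota}e(z_i)-2\cdot\mathbf 1\{\iota<\infty\}\Big].\tag{10}$$

### B.3 Summing all the terms

Let $C'=\sum_{i<\iota}1/N(z_i)$, so that $C'\le\min\{C(\zeta),1/\lambda_0\}$. Since $\lambda\ge\lambda_0$, both $\lambda_0C'$ and $\mathbf 1\{\iota<\infty\}$ are at most $\mathrm{loss}(\zeta)$.

Let $Y=\sum_iv(z_i)\le2H$. By Cauchy–Schwarz,
$$\sum_{i<\iota}63\sqrt{\frac{L^3v(z_i)}{N(z_i)}}\le\sqrt{\frac Y{16L}}\cdot252L^2\sqrt{C'}.$$
The second factor is at most $1$, because $252^2L^4\le\lambda_0$. By the AM–GM inequality, it is also at most $252^2L^4/(4\lambda)+\lambda C(\zeta)$. Hence it is at most $252^2L^4/(4\lambda)+\mathrm{loss}(\zeta)$.

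The first factor is at most $H$. By Lemma D.2, it exceeds $1$ with probability at most $1/(HK)$. Therefore
$$\mathbb E^*\Big[\sum_{i<\iota}e(z_i)+\mathbf 1\{\iota<\infty\}\Big]\le3\,\mathbb E^*\mathrm{loss}(\zeta)+\frac{252^2L^4}{4\lambda}+\frac1K.\tag{11}$$

The point $x_1$ has the same law in (7) and (10), and $\phi_-\le\phi_+$. Combining (7), (10) and (11) proves the lemma. ∎

## C Proofs for Section 4

We repeatedly use $2^{\ell-1}\ge e^L/2>KH$.

### C.1 A single sweep

**Lemma C.1.** *Consider a sweep with block length $W$ and scale $\Lambda$.*

*(i) Let $y_k$ be the total of this sweep's offers along $\zeta^k$. Then $\sum_k\min\{1,y_k\}\le4SO\ell^2\Lambda$, even if the sweep is cut short.*

*(ii) Suppose the sweep is completed, and let $k'$ be the first episode after it. Then every path $\zeta$ satisfies*
$$\sum_{k\text{ in the sweep}}b_k(\zeta)\ge W\min\{1,\Lambda C_{k'}(\zeta)\}.$$

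*Proof.* (i) Fix a search $(s,o,m)$ and a block. Let $h_k$ be the number of triples of $\zeta^k$ on which this search makes an offer. Each of them adds a sample of $(s,o,\theta)$, and offers are made only while $N_k(s,o,\theta)<m$. So the $h_k$ before the last episode with an offer sum to less than $m$, and $\sum_k\min\{h_k,m\}\le2m$. Since $2\Lambda\ge1$,
$$\sum_k\min\Big\{1,\frac{2\Lambda h_k}m\Big\}\le\frac{2\Lambda}m\sum_k\min\{h_k,m\}\le4\Lambda.$$
There are $SO\ell$ searches and $\ell$ blocks. Subadditivity of $\min\{1,\cdot\}$ gives (i).

(ii) As $H+1\le2^\ell$, every search ends with $\overline t=\underline t+1$. Take $z_i=(s,o,t)$ on the path, and let $m$ be the smallest level exceeding $N_{k'}(z_i)$. Such a level exists, and $m\le2\max\{1,N_{k'}(z_i)\}$.

At the end of the search $(s,o,m)$, all times up to $\underline t$ have at least $m$ samples. Hence $t\ge\overline t$. Throughout the block in which $\overline t$ received its final value, $z_i$ was therefore offered at least
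$$w_i:=\Lambda/\max\{1,N_{k'}(z_i)\}.$$
With $I_{k,i}=\mathbf 1\{b_k(z_i)\ge w_i\}$, this means $\sum_kI_{k,i}\ge W$. Moreover,
$$b_k(\zeta)\ge\min\Big\{1,\sum_iw_iI_{k,i}\Big\}\ge\frac{\sum_iw_iI_{k,i}}{\max\{1,\sum_iw_i\}}.$$
Sum over $k$ and use $\sum_iw_i=\Lambda C_{k'}(\zeta)$. ∎

### C.2 Proof of Lemma 4.1

At most $\ell$ phases are started. Each has one sweep of scale $\lambda$ and $2D$ sweeps of scale $2\lambda_0$. Lemma C.1(i) and subadditivity give (1).

For (2), fix $\zeta$. Its frontier $\iota_k$ is nondecreasing in $k$, and its loss is nonincreasing. Let $k_n$ be the first episode of phase $n$, and let $G_n$ be the total gain of $\zeta$ in that phase.

**Claim.** *If phase $n$ is completed and $\iota_{k_{n+1}}<\infty$, then $G_n\ge K_n/(2\ell)$.*

To prove it, let $c_{s,o}(i)$ count the occurrences of $(s,o)$ in $\zeta_{\le i}$, and define
$$\Phi(i)=\sum_{s,o}\log_2\big(1+c_{s,o}(i)\big).$$
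This function is nondecreasing, with values in $[0,D]$. Consider a fast sweep of phase $n$ that starts at episode $k$, and let $k'$ be the first episode after it. Write $\iota=\iota_k$ and $\iota'=\iota_{k'}$. Both are finite.

*Case 1: $2\lambda_0C_{k'}(\zeta_{\le\iota})\ge1$.* The frontier is at least $\iota$ throughout the sweep. Lemma C.1(ii), applied to $\zeta_{\le\iota}$, shows that the gain during the sweep is at least $2^{n-1}$.

*Case 2: $2\lambda_0C_{k'}(\zeta_{\le\iota})<1$.* Successive occurrences of a pair have decreasing times, so their contributions to $C_{k'}$ are nonincreasing. If $c_{s,o}(\iota')\le2c_{s,o}(\iota)$ held for all pairs, we would have
$$C_{k'}(\zeta_{\le\iota'})\le2C_{k'}(\zeta_{\le\iota})<1/\lambda_0,$$
contradicting the definition of $\iota'$. Thus some pair has $c_{s,o}(\iota')\ge2c_{s,o}(\iota)+1$, and $\Phi(\iota')\ge\Phi(\iota)+1$.

Case 2 occurs at most $D$ times among the $2D$ fast sweeps. Hence $G_n\ge D2^{n-1}=K_n/(2\ell)$, proving the claim.

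Now take a started phase $n\ge3$.

- If $\iota_{k_{n-1}}=\infty$, Lemma C.1(ii) for the slow sweep of phase $n-1$ gives $G_{n-1}\ge(K_{n-1}/\ell)\,\mathrm{loss}_{k_n}(\zeta)$. The total loss in phase $n$ is then at most $2\ell G_{n-1}$.
- Otherwise the claim applies to phase $n-2$. The total loss in phase $n$ is then at most $K_n=4K_{n-2}\le8\ell G_{n-2}$.

The first two phases contribute at most $K_1+K_2=6D\ell$. Summing over the phases proves (2). ∎

### C.3 Proof of Theorem 4.2

With probability at least $1-\delta$,
$$\begin{aligned}\mathrm{Regret}(K)&\overset{(a)}\le8B\sum_k\mathbb E_k\big[b_k(\zeta^k)\big]+72D\ell+\frac{252^2L^4K}\lambda+4\\&\overset{(b)}\le64BSO\ell^3(\lambda+4D\lambda_0)+16BL+72D\ell+\frac{252^2L^4K}\lambda+4\\&\overset{(c)}\le c\,\big(L^4\sqrt{SOK}+L^9S^4O^2\big).\end{aligned}$$

(a) Sum Lemma 3.2 over $k$, move the sum inside $\mathbb E^*$, and apply (2) to each path. The gains cancel because $B=12\cdot10\ell$.

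(b) Apply Lemma D.3 and (1).

(c) We have $B,\ell=O(L)$, $D=O(SOL)$, $\lambda_0=O(S^2L^4)$ and $K/\lambda\le\sqrt{SOK}$.

Each episode requires one dynamic program over $SOH$ triples and the update of $2SO\ell$ searches, so the running time is polynomial. ∎

### C.4 Proof of Theorem 4.3

Let $\gamma=T/H$. Define a discrete FH-SMDP by $\tilde\tau=\lfloor\tau/\gamma\rfloor+1$ and $\tilde\rho(u)=\rho(u\gamma)/R$, and denote its values by $\tilde J$. Note that $\tau\le\gamma\tilde\tau\le\tau+\gamma$.

When the discrete episode has $t$ steps left, the real one has at least $t\gamma$ time left. The real observations therefore determine the discrete ones, and $J_T(\mu)\ge R\tilde J(\mu)$ for every discrete policy. This holds from every initial state, so the discrete model satisfies Assumption 2.1.

Conversely, take any policy for the deadline $T-\varepsilon$, and copy its first $n_0=\lfloor\varepsilon/\gamma\rfloor$ decisions in the discrete model. This uses unrounded past outcomes. They cannot raise the value above $\tilde J^*$, since the Bellman inequality holds for every nonanticipating policy.

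Suppose the copied policy has time $\theta>0$ left at its $i$-th decision, with $i\le n_0$. The discrete clock $t$ then satisfies $t\gamma\ge\theta+\varepsilon-(i-1)\gamma>\theta$. So the discrete episode is still running, and $R\tilde\rho(t)\ge\rho(\theta)$.

By Markov's inequality, the copied policy makes more than $n_0$ decisions with probability at most $d/(n_0+1)\le d\gamma/\varepsilon\le1/K$. Given that event, its expected remaining reward is at most $R$. Thus
$$R\tilde J^*\ge J^*_{T-\varepsilon}-R/K,$$
and Theorem 4.2 gives the first statement.

If reward rates lie in $[0,1]$, the last $\varepsilon$ units of time yield at most $\varepsilon$. Hence $J_T^*\le J^*_{T-\varepsilon}+\varepsilon$. Taking $\varepsilon=T/(2K)$ adds at most $T/2$ to the regret and gives $H=\lceil2dK^2\rceil$. ∎

### C.5 Proof of Proposition 4.4

Use $n=S-2$ equally likely initial states and two absorbing states. Only the *good* absorbing state pays, at the maximal rate. Durations are $1$ in discrete time and exponential with rate $q$ in continuous time.

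Draw $o_1,\dots,o_n$ independently and uniformly from $\mathcal O$, and set $\epsilon=\frac18\sqrt{nO/K}\le\frac18$. In initial state $i$, option $o$ leads to the good state with probability $\frac12+\epsilon\mathbf 1\{o=o_i\}$, and otherwise to the other absorbing state. Moving to the good state is worth $g=(H-1)/H\ge1/2$ in discrete time, and $g=\mathbb E(T-\tau)^+\ge T/e$ in continuous time. We reveal the next state even when it is censored, which can only help the agent.

Fix $i$ and $(o_j)_{j\ne i}$. Let $\mathbb P_o$ be the law of the interaction when $o_i=o$, and $\mathbb P_0$ its law when no option is favored in state $i$. If $M_o$ counts the plays of $(i,o)$, then
$$\mathrm{KL}(\mathbb P_0,\mathbb P_o)\le4\epsilon^2\,\mathbb E_0M_o,\qquad\sum_o\mathbb E_0M_o=K/n.$$
Consider the probability that $\mu_k$ selects $o_i$ in state $i$, averaged over $o_i$. By Pinsker's and Jensen's inequalities, it is at most
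$$\frac1O+\sqrt{\frac{2\epsilon^2K}{nO}}\le\frac34.$$
The expected regret, averaged over instances, is therefore at least $g\epsilon K/4=g\sqrt{nOK}/32$. ∎

## D Useful Lemmas

Recall that $\kappa=1/(32B)$ and $v(z)=\mathrm{Var}_z(V^*)+r(z)$.

**Lemma D.1.** *With probability at least $1-\delta/2$, the following holds for all $k$, all $z$ with $n=N_k(z)\ge1$, and all monotone $f:\mathcal X\to[0,B]$. Writing $\mathrm{err}=|\hat r(z)+\hat P_zf-r(z)-P_zf|$,*
$$\mathrm{err}\le\mathrm{pen}_k(z,f)+\kappa\mathrm{Var}_z(f-V^*),$$
$$\mathrm{err}+\mathrm{pen}_k(z,f)\le\kappa\mathrm{Var}_z(f-V^*)+63\sqrt{L^3v(z)/n}+\lambda_0/n.$$

*Proof.* **The good event.** Whether a play yields a sample of $z$ is decided before its outcome is drawn. The samples of $z$ are therefore an initial segment of an i.i.d. sequence.

Call $\{\dagger\}$ and the sets $\{s\}\times\{t_1,\dots,t_2\}$ *intervals*. By Bernstein's inequality, the mean of $n$ i.i.d. variables in $[0,1]$ with variance $\sigma^2$ deviates by more than
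$$\sqrt{2\sigma^2L/n}+L/n\tag{12}$$
with probability at most $2e^{-L}$. Apply this to the reward, to $V^*$ and to every interval indicator, for all $z$ and all $n\le KH$. There are at most $SOH\cdot KH\cdot(SH^2+3)\le4S^2OH^4K$ such statements, so all hold with probability at least $1-\delta/2$.

The rest of the proof is deterministic. Drop $z$, and put
$$h=f-V^*,\qquad a=L^{3/2}/\sqrt n,\qquad\xi=S^2BL^3/n.$$
Let $\sigma_f,\sigma_*,\sigma_h$ be the standard deviations of $f,V^*,h$ under $P$. Note that $L\ge2$ and $\ln n\le L$.

**A partition that does not depend on $f$.** For $p\in[0,1]$, let $j(p)$ be the least integer $j\ge0$ with $p\le(1+1/S)^j/n$. Then $j(p)\le2SL+1$. If $p\le p'$ and $j(p)=j(p')$, then $p'-p\le1/n+p/S$.

For a state $s$, define
$$F^-(t)=P(\{s\}\times\{1,\dots,t\}),\qquad F^+(t)=P(\{s\}\times\{t,\dots,H\}).$$
Split $\{s\}\times[H]$ into maximal runs on which both $j(F^-(t))$ and $j(F^+(t))$ are constant. Both sequences are monotone, so there are at most $4SL+3$ runs. Split each run into its endpoints and its interior, omitting empty sets. Together with $\{\dagger\}$, this partitions $\mathcal X$ into at most $22S^2L$ intervals, which we call *cells*.

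Let $I$ be the interior of a run with endpoints $t_1<t_2$. Then
$$P(I)\le\frac1n+\frac{\min\{F^-(t_1),F^+(t_2)\}}S.$$
Define $q_s(y)=\min\{P(\text{state}=s,\,f\le y),\,P(\text{state}=s,\,f\ge y)\}$. By monotonicity of $f$,
$$P(I)\le\frac1n+\frac{q_s(y)}S\qquad\text{for all }y\in[\min_If,\max_If].\tag{13}$$

Let $\bar f$ equal, on each cell, the $P$-conditional mean of $f$. On cells of probability zero, use the minimum of $f$. Define $\bar V^*$ likewise, and set $\bar h=\bar f-\bar V^*$.

**Variation within cells.** Singleton cells contribute nothing to $f-\bar f$. On any other cell,
$$(f-\bar f)\mathbf 1_I=\int_{\min_If}^{\max_If}\mathbf 1_{I\cap\{f>y\}}\,dy-\big(\bar f-\min_If\big)\mathbf 1_I.$$
Every nonempty set in this formula is an interval contained in $I$. By (12) and (13),
$$\big|(\hat P-P)\big((f-\bar f)\mathbf 1_I\big)\big|\le2\int_{\min_If}^{\max_If}\Big(\sqrt{\frac{2Lq_s(y)}{Sn}}+\frac{2L}n\Big)dy.$$
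For a fixed $s$, the ranges of integration lie in $[0,B]$ and have disjoint interiors. By Cauchy–Schwarz and Chebyshev's inequality,
$$\sum_s\sqrt{\frac{q_s(y)}S}\le\sqrt{\min\{P(f\le y),P(f\ge y)\}}\le\min\Big\{1,\frac{\sigma_f}{|y-Pf|}\Big\}.$$
Splitting at $|y-Pf|=B/n$ shows that the last expression integrates over $[0,B]$ to at most $2B/n+2\sigma_f\ln n$. Hence
$$|(\hat P-P)(f-\bar f)|\le6a\sigma_f+8\xi.\tag{14}$$
The same bound holds for $V^*$, with $\sigma_*$ in place of $\sigma_f$.

**Variation between cells.** We have $(\hat P-P)\bar h=\sum_I(\hat P(I)-P(I))(\bar h_I-Ph)$, where $|\bar h_I-Ph|\le2B$. Jensen's inequality gives $\sum_IP(I)(\bar h_I-Ph)^2\le\sigma_h^2$. By (12) and Cauchy–Schwarz,
$$|(\hat P-P)\bar h|\le\sigma_h\sqrt{\frac{44S^2L^2}n}+\frac{44S^2BL^2}n\le7Sa\sigma_h+44\xi.\tag{15}$$

Now write $f=V^*+\bar h+(f-\bar f)-(V^*-\bar V^*)$. By (12), the error for $V^*$ is at most $a\sigma_*+\xi$, and the error for the reward is at most $a\sqrt r+\xi$. Adding (14) for both functions and (15), and using $\sigma_f\le\sigma_*+\sigma_h$, gives
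$$\mathrm{err}\le14a\sqrt v+13Sa\sigma_h+62\xi.\tag{16}$$

**Empirical variances.** By (12), every interval satisfies $|\hat P(I)-P(I)|\le P(I)/2+2L/n$. Similarly, $|\hat r-r|\le r/2+2L/n$.

For $y_0\in[0,B]$, the set $\{|f-y_0|>y\}$ is a disjoint union of at most $3S$ intervals. Integrating against $2y\,dy$ over $[0,B]$ gives
$$\big|(\hat P-P)(f-y_0)^2\big|\le\tfrac12P(f-y_0)^2+6SLB^2/n.$$
Let $u=(\sigma_f^2+r)^{1/2}$ and $\hat u=(\widehat{\mathrm{Var}}(f)+\hat r)^{1/2}$. Taking $y_0=Pf$ and $y_0=\hat Pf$ shows that each of $u^2,\hat u^2$ is at most twice the other plus $16SLB^2/n$. Together with $|\sigma_f-\sigma_*|\le\sigma_h$, this yields
$$au\le\tfrac32a\hat u+4\xi,\qquad a\hat u\le\tfrac32au+4\xi,\qquad|u-\sqrt v|\le\sigma_h.\tag{17}$$

**Conclusion.** By definition, $\mathrm{pen}=21a\hat u+6000\xi$. For every $\beta>0$, the AM–GM inequality gives $\beta Sa\sigma_h\le\kappa\sigma_h^2+8\beta^2\xi$. From (16) and (17),
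$$\mathrm{err}\le21a\hat u+27Sa\sigma_h+118\xi\le21a\hat u+\kappa\sigma_h^2+5950\xi,$$
which proves the first inequality. Adding $\mathrm{pen}$ to the middle expression and using (17) again,
$$\mathrm{err}+\mathrm{pen}\le63a\sqrt v+90Sa\sigma_h+6286\xi\le63a\sqrt v+\kappa\sigma_h^2+71086\xi.$$
Since $\lambda_0/n=72000\xi$, the second inequality follows. ∎

**Lemma D.2.** *Along a path of $\mu^*$, the sum $Y=\sum_iv(z_i)$ satisfies $\mathbb P(Y>16L)\le1/(HK)$.*

*Proof.* From any starting point, $\mathbb E\sum_ir(z_i)\le1$. Telescoping, with $V^*(x_i)=r(z_i)+P_{z_i}V^*\le1$, gives
$$\mathbb E\sum_i\mathrm{Var}_{z_i}(V^*)\le\mathbb E\sum_i\big(V^*(x_i)^2-(P_{z_i}V^*)^2\big)\le2\,\mathbb E\sum_ir(z_i)\le2.$$
So the expected remainder of $Y$ is at most $3$ from every point, and each summand is at most $2$.

For $Y$ to exceed $8j$, the remainder after the partial sum first exceeds $8(j-1)$ must be larger than $6$. By Markov's inequality, this has conditional probability at most $1/2$. Hence $\mathbb P(Y>8j)\le2^{-j}$. Taking $j=\lfloor2L\rfloor$ gives a bound of $2e^{-L}\le1/(HK)$. ∎

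**Lemma D.3.** *If $X_k\in[0,1]$ is determined by the first $k$ episodes, then with probability at least $1-\delta/2$,*
$$\sum_{k=1}^K\mathbb E_kX_k\le2\sum_{k=1}^KX_k+2L.$$

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{j\le k}(\mathbb E_jX_j/2-X_j)\big)$ is a supermartingale started at $1$. Apply Markov's inequality and $e^{-L}\le\delta/2$. ∎
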